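# A Rosenbrock Theorem for Pseudospectra in Robust Pole Assignment with Close or Repeated Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenbrock's theorem lists the Jordan structures that state feedback can assign. It gives no uniform bound on the sensitivity of the assigned poles, and it is silent on poles that are close without being equal. We prove a quantitative version. For a fixed controllable system and poles in a fixed disc, we determine the pseudospectra, and all the small singular values of $zI-A-BF$, that feedback of bounded gain can produce. The description is exact up to a factor that depends on the system, the disc and the gain bound, but not on the positions, gaps or multiplicities of the poles. Larger gains reduce the resolvent norm by no more than such a factor. Up to such a factor, the best attainable sensitivity is given by an integer program on the cluster tree of the poles, which is solvable in polynomial time for a fixed number of inputs. An example shows that maximizing geometric multiplicities can miss this optimum by an unbounded factor.

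## I. Introduction

Two closed loops with the same poles can react very differently to the same modelling error. Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$
and a self-conjugate multiset $\mathfrak L=\{\lambda_1,\dots,\lambda_n\}$. The **State-Feedback Pole Assignment Problem (SFPA)** asks for a real $F$ such that $A_c=A+BF$ has characteristic polynomial $p(z)=\prod_i(z-\lambda_i)$. *Throughout, $(A,B)$ is controllable and $B$ has full column rank.* For $m>1$ there are many solutions. The **State-Feedback Robust Pole Assignment Problem (SFRPA)** asks for one whose poles move least when $A_c$ is perturbed.

Most methods for the **SFRPA** optimize a surrogate. Kautsky, Nichols and Van Dooren [7] and Tits and Yang [14] improve the conditioning of the eigenvector matrix, which requires $A_c$ to be diagonalizable. The methods in [11], [13] allow defective poles, with a Jordan structure fixed in advance. Schur-type methods [2], [4] reduce the departure from normality. Guo, Qian, Cai and Xu [5] observed that these lose accuracy when poles are close or repeated. They proposed to make the geometric multiplicities large first and to reduce the departure from normality afterwards. Their work leaves the underlying question open: *how insensitive can close or repeated poles be made?*

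Two kinds of theory bear on this question. Mehrmann and Xu [8] bound the conditioning of pole placement in terms of the eigenvector condition number, the gain and the distance to uncontrollability. Rosenbrock's theorem [12] describes the attainable Jordan structures. Let $\nu_1\le\dots\le\nu_m$ be the controllability indices and put $d_k=\nu_1+\dots+\nu_k$. Real monic polynomials $\alpha_1\mid\dots\mid\alpha_m$ with product $p$ are the last $m$ invariant polynomials of some $zI-A_c$ if and only if
$$\deg(\alpha_1\cdots\alpha_k)\le d_k,\qquad k=1,\dots,m. \tag{1}$$
For distinct poles, however close, (1) imposes nothing. For repeated poles it determines only the exponents that govern infinitesimal perturbations. Finite perturbations are governed by the pseudospectra [15], the sublevel sets of $\sigma_{\min}(zI-A_c)$. These can take almost any shape when the order of the matrix is unrestricted [9], but here the order and the indices are fixed.

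This paper extends (1) to pseudospectra, for poles in a fixed disc. The products $\alpha_1\cdots\alpha_k$ are replaced by *blurred polynomials*
$$\phi_k(z)=\prod_{i=1}^{d_k}\bigl(|z-\mu_{k,i}|+r_{k,i}\bigr),\qquad r_{k,i}\ge0,\qquad \phi_0=1,\quad\phi_m=|p|.$$
Divisibility is replaced by the requirement that $\phi_{k-1}\phi_{k+1}/\phi_k^2$ be bounded on a disc around the poles. We prove three results.

1. Up to constants, the quotients $\phi_k/\phi_{k-1}$ are exactly the functions that occur on that disc as the $m$ smallest singular values of $zI-A_c$ with bounded gain (Theorem 1).
2. Up to a constant, the resolvent norm given by any feedback is matched at all points simultaneously by a feedback of bounded gain. This gives the optimal order of weighted resolvent criteria, including the eigenvector condition number (Theorem 2).
3. The optimal order of the sensitivity at tolerance $\delta$ is given by an integer program. For fixed $m$ it is solvable in time polynomial in $n$ and $\log(1/\delta)$, and explicit formulas then produce the feedback (Theorem 3).

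The constants depend on $(A,B)$, on the disc and, in the first result, on the gain bound. Those obtained from the proofs grow rapidly with $n$. They do not depend on the poles, whereas the sensitivities can blow up as poles approach each other. To our knowledge, no characterization uniform in the poles was available before.

Section II collects the tools. Section III contains the constructions, the theorems and the algorithm. Section IV works out two examples, and Section V concludes.

## II. Preliminaries and Notations

Dividing $A$, $B$ and the poles by one constant brings any fixed disc into the unit disc, so *we assume $|\lambda_i|\le1$*. Let $\Omega=\{z:|z|\le4\}$, let $\mathcal F$ be the set of real solutions of the **SFPA**, and put $R_F(z)=(zI-A-BF)^{-1}$. Norms are Euclidean or spectral, and singular values $\sigma_k$ are in decreasing order. The matrix of $k\times k$ minors of $D$ is $\wedge^kD$, so that $\|\wedge^kD\|=\sigma_1(D)\cdots\sigma_k(D)$.

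We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $(A,B)$, and $f\asymp g$ if also $g\lesssim f$. Such a constant may depend on $n$, but never on $\mathfrak L$, $F$ or $z$.

The functions to be described are
$$s_k(z,F)=\min\{1,\ \sigma_{n-m+k}(zI-A-BF)\},\qquad k=1,\dots,m.$$
The other $n-m$ singular values are $\gtrsim1$ on $\Omega$ by controllability. For $F\in\mathcal F$ we have $\sigma_n(zI-A_c)\le5$ on $\Omega$, so $\|R_F(z)\|\asymp1/s_m(z,F)$ on $\Omega\setminus\mathfrak L$.

We use the standard polynomial description of state feedback [6, Chs. 6 and 7]. Let $\mathcal D$ be the space of real $m\times m$ polynomial matrices whose $k$-th column has degree at most $\nu_k$. For $D\in\mathcal D$, let the $k$-th column of $D_\infty$ be the coefficient of $z^{\nu_k}$ in the $k$-th column of $D$. Put $P(z)=[\,zI-A,\ -B\,]$. There are a real polynomial matrix $M(z)$ of size $(n+m)\times m$ and a nonsingular constant matrix $\Gamma$ with the following properties.

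- For every $z\in\mathbb C$, the columns of $M(z)$ form a basis of the null space of $P(z)$.
- The map $G=[G_x,\ G_u]\mapsto GM$ is a linear bijection from $\mathbb R^{m\times(n+m)}$ onto $\mathcal D$, and $(GM)_\infty=G_u\Gamma$.
- $\det([-F,\ I]M(z))=\det\Gamma\cdot\det(zI-A-BF)$.

In Brunovsky coordinates, the $k$-th column of $M$ consists of $1,z,\dots,z^{\nu_k}$, placed on the $k$-th chain of integrators and its input. Define
$$G_F=(I+FF^\top)^{-1/2}[-F,\ I],\qquad D_F=G_FM.$$
Conversely, for $D=GM$ with $D_\infty$ nonsingular, define $F(D)=-G_u^{-1}G_x$.

**Lemma II.1.** *The following estimates hold on $\Omega$ for $k=1,\dots,m$.*

1. *For every real $F$, $s_k(z,F)\asymp\sigma_k(D_F(z))$.*
2. *Let $D\in\mathcal D$ satisfy $\|D\|\lesssim1$ on $\Omega$ and $\|D_\infty^{-1}\|\lesssim K$, and let $\det D$ be a constant multiple of $p$. Then $F=F(D)$ belongs to $\mathcal F$, $\|F\|\lesssim K$, and $\sigma_k(D(z))\lesssim s_k(z,F)\lesssim K\sigma_k(D(z))$.*

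*Proof.* Put $J=\begin{bmatrix}I\\F\end{bmatrix}(I+F^\top F)^{-1/2}$, so that $[J,\ G_F^\top]$ is orthogonal. With $P^+$ the Moore–Penrose inverse,
$$\begin{bmatrix}P\\G_F\end{bmatrix}[P^+,\ M]=\begin{bmatrix}I_n&0\\G_FP^+&D_F\end{bmatrix},\qquad
\begin{bmatrix}P\\G_F\end{bmatrix}[J,\ G_F^\top]=\begin{bmatrix}PJ&PG_F^\top\\0&I_m\end{bmatrix}.$$
The matrix $[P^+,\ M]$ is continuous and nonsingular on $\Omega$, and all blocks on the right are bounded independently of $F$. Eliminating the off-diagonal blocks shows that $I_n\oplus D_F$ and $PJ\oplus I_m$ have comparable ordered singular values. Comparing the $m$ smallest gives $\sigma_k(D_F)\asymp\sigma_{n-m+k}(PJ)$.

Let $T=zI-A-BF$. The singular values of $PJ$ are the min-max values of $\|Tx\|/\|(x,Fx)\|$. Since $Tx=(zI-A)x-BFx$ and $B$ is injective, $\|(x,Fx)\|\asymp\max\{\|x\|,\|Tx\|\}$. The quotient is therefore $\asymp\min\{1,\|Tx\|/\|x\|\}$, which proves part 1.

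In part 2, write $D=GM$. Then $\|G\|\lesssim1$ and $\|G_u^{-1}\|\lesssim K$, so $\|F\|\lesssim K$. The determinant identity gives $F\in\mathcal F$. Finally $D=ED_F$ with $E=G_u(I+FF^\top)^{1/2}$, where $\|E\|=\|G\|$ and $\|E^{-1}\|\le\|G_u^{-1}\|$. Now apply part 1. ∎

A *blurred polynomial* of degree $d$ is a function $\phi(z)=\prod_{i=1}^d(|z-\mu_i|+r_i)$ with $\mu_i\in\mathbb C$ and $r_i\ge0$. We call $(\mu_i,r_i)$ a *root*, with *center* $\mu_i$ and *radius* $r_i$. The function is *self-conjugate* if its multiset of roots is invariant under $(\mu,r)\mapsto(\bar\mu,r)$. We also write
$$\phi(z;\rho)=\prod_{i=1}^d(|z-\mu_i|+r_i+\rho).$$
Treating discs as points, and later passing to a tree, is modelled on non-Archimedean potential theory [1]. No result from that theory is needed. The next lemma is a crude form of Cartan's minimum modulus estimate.

**Lemma II.2.** *Take finitely many blurred polynomials of total degree at most $N$. Every segment of length $\rho>0$ starting at $z$ contains a point $w$ at distance at least $\rho/(3N)$ from all their centers. Each of them satisfies $\phi(w)\le\phi(z;\rho)\le(6N+1)^N\phi(w)$.*

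*Proof.* The centers exclude at most two thirds of the segment. For a remaining point $w$ and any center $\mu$,
$$|w-\mu|\le|z-\mu|+\rho\le|w-\mu|+2\rho\le(6N+1)|w-\mu|.\qquad∎$$

**Lemma II.3.** *Let $g\ne0$ be a vector of complex polynomials, of degree $d\le n$. Then $\|g\|\asymp\gamma\phi$ on $\mathbb C$ for some $\gamma>0$ and some blurred polynomial $\phi$ of degree $d$. If $\|g(\bar z)\|=\|g(z)\|$ for all $z$, then $\phi$ can be chosen self-conjugate.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $\mu$ minimize $\|g\|$ on $\mathbb C$, put $\alpha=\|g(\mu)\|$, and write $g(z)=g(\mu)+(z-\mu)h(z)$. Then
$$\|g(z)\|\le\alpha+|z-\mu|\,\|h(z)\|\le3\|g(z)\|.$$
By induction, $\|g\|\asymp\max\{\alpha,\gamma\psi\}$ for a blurred polynomial $\psi$ of degree $d$, with roots $(\mu_i,r_i)$.

Let $\rho(z)$ be the least $\rho\ge0$ with $\gamma\psi(z;\rho)\ge\alpha$. Then $\gamma\psi(z;\rho(z))=\max\{\alpha,\gamma\psi(z)\}$. Since $\psi(z;\rho+|z-w|)\ge\psi(w;\rho)$, the function $\rho(\cdot)$ is 1-Lipschitz. Hence $|z-\mu_i|+\rho(z)$ and $|z-\mu_i|+\rho(\mu_i)$ agree within a factor of 2. The roots $(\mu_i,\ r_i+\rho(\mu_i))$ define the required $\phi$.

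For the second assertion, suppose that $\phi(\bar z)\le C\phi(z)$ on $\mathbb C$. We show by induction on $d$ that $\phi$ is comparable to a self-conjugate blurred polynomial of degree $d$, with constants depending only on $C$ and $d$. Let $(\mu,r)$ be a root of least radius. We claim that some root $(\mu',r')$ satisfies
$$|\mu'-\bar\mu|+r'\le Tr,\qquad T=T(C,d).$$
If $r=0$, this follows from $\phi(\bar\mu)=0$. If $r>0$ and the claim fails, then $\phi(\bar\mu;Tr)\le2^d\phi(\bar\mu)$. Lemma II.2, applied to $\phi$ and its mirror image, then gives
$$(T+1)\phi(\mu)\le\phi(\mu;Tr)\le C_dC\,\phi(\bar\mu;Tr)\le2^dC_dC^2\phi(\mu),$$
where $C_d$ depends only on $d$. As $\phi(\mu)>0$, this is impossible for large $T$.

If $(\mu',r')$ and $(\mu,r)$ belong to different factors, replace $(\mu',r')$ by $(\bar\mu,r)$. If they belong to the same factor, then $|\operatorname{Im}\mu|\le Tr$, and we replace it by $(\operatorname{Re}\mu,r)$. Since $r'\ge r$, either replacement changes $\phi$ by a factor of at most $T+1$. It produces a self-conjugate factor of degree 2 or 1. The product of the other factors satisfies the hypothesis with a larger $C$, and the induction applies. ∎

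**Lemma II.4.** *Let $\psi$ be a self-conjugate blurred polynomial of degree at most $n$, and suppose that $\gamma\psi\asymp1$ on the annulus $2\le|z|\le4$. Suppose also that $|f|\lesssim\gamma\psi$ on $\Omega$ for a polynomial $f$ of degree at most $d\le n$ with $\max_\Omega|f|=1$. Then $\gamma\psi\asymp\phi$ on $\Omega$ for a self-conjugate blurred polynomial $\phi$ of degree $d$ whose roots satisfy $|\mu_i|\le2$ and $r_i\le1$.*

*Proof.* For the roots of $\psi$ put $a_i=|\mu_i|+r_i+1$. The $i$-th factor is at most $4a_i$ on $\Omega$. Lemma II.2 on the segment $[2,3]$ gives $\gamma\prod_ia_i\asymp1$. Hence the $i$-th factor is $\gtrsim a_i$ on the annulus.

If $|\mu_i|>2$, the point of $\Omega$ nearest to $\mu_i$ lies in the annulus, so this factor is $\asymp a_i$ on all of $\Omega$. The same is clear if $|\mu_i|\le2$ and $r_i>1$. Delete these two kinds of factors. The others have $a_i\asymp1$, so their product $\psi_1$ satisfies $\psi_1\asymp\gamma\psi$ on $\Omega$.

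Suppose that $d+1$ roots of $\psi_1$ have radius at most $\varepsilon<1$. Let $Q$ be the monic polynomial with their centers as zeros, and let $U$ be the union of the discs of radius $\varepsilon$ about these centers. On $\partial U$ we have $|f|\lesssim\psi_1\lesssim|Q|$, with constants independent of $\varepsilon$. Since $\deg f<\deg Q$, for $|w|=4$ we obtain
$$\left|\frac{f(w)}{Q(w)}\right|=\left|\frac1{2\pi i}\int_{\partial U}\frac{f(z)}{Q(z)}\frac{dz}{w-z}\right|\lesssim\varepsilon .$$
For a sufficiently small constant $\varepsilon$, this contradicts $\max_\Omega|f|=1$.

So at most $d$ roots have radius at most this $\varepsilon$. The other factors are $\asymp1$ on $\Omega$. Delete them, and add copies of the root $(0,1)$ until the degree is $d$. Every step preserves self-conjugacy. ∎

## III. Assignable Pseudospectra for Close or Repeated Poles

A *profile* for $\mathfrak L$ is a sequence $\Phi=(\phi_0,\dots,\phi_m)$ in which $\phi_0=1$, $\phi_m=|p|$, and each $\phi_k$ is a self-conjugate blurred polynomial of degree $d_k$ with $|\mu_i|\le2$ and $r_i\le1$. Let $K_k\in(0,\infty]$ be the least constant such that
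$$\phi_{k-1}\phi_{k+1}\le K_k\,\phi_k^2\quad\text{on }\Omega,\qquad 1\le k<m, \tag{2}$$
and put $K(\Phi)=K_1\cdots K_{m-1}$. Evaluation at $z=4$ shows that $K_k\gtrsim1$.

Suppose that $K(\Phi)<\infty$. Then (2) bounds $\phi_k$ below by a positive multiple of $|p|^{k/m}$, so $\phi_k$ has no zeros outside $\mathfrak L$. Lemma II.2, with a segment inside $\Omega$, also gives
$$\phi_{k-1}(z;\rho)\,\phi_{k+1}(z;\rho)\lesssim K_k\,\phi_k(z;\rho)^2,\qquad z\in\Omega,\quad0\le\rho\le1. \tag{3}$$

The next two subsections give the constructions that lead from a feedback to a profile and back. They are analysed in Subsection III-C.

### A. Factoring a given closed loop

Let $F\in\mathcal F$. Then $\det D_F=\beta p$, where
$$|\beta|=|\det\Gamma|\det(I+FF^\top)^{-1/2}\gtrsim(1+\|F\|)^{-m}.$$
We remove the poles from $D_F$ one at a time, using Potapov's elementary factors [10]. The function
$$b_i(z)=\frac{4(z-\lambda_i)}{16-\bar\lambda_iz}$$
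has modulus 1 on $\partial\Omega$. Start with $W_0=D_F$. For $i=1,\dots,n$, choose a unit vector $\zeta_i$ with $\zeta_i^*W_{i-1}(\lambda_i)=0$, and set
$$\Theta_i=I+(b_i-1)\zeta_i\zeta_i^*,\qquad W_i=\Theta_i^{-1}W_{i-1}.$$
Each $W_i$ is a polynomial matrix with $\det W_i=\beta p/(b_1\cdots b_i)$, so the next null vector exists. We obtain
$$D_F=\Theta W,\qquad\Theta=\Theta_1\cdots\Theta_n,\qquad W=W_n .$$

The matrix $\Theta$ is unitary on $\partial\Omega$ and contractive in $\Omega$, and $|\det\Theta|\asymp|p|$ on $\Omega$. Hence $|\det W|\asymp|\beta|$ on $\Omega$, and the maximum principle gives $\|W\|\lesssim1$ there. By Lemma II.1,
$$(1+\|F\|)^{-m}\,\sigma_k(\Theta(z))\lesssim s_k(z,F)\lesssim\sigma_k(\Theta(z)),\qquad z\in\Omega. \tag{4}$$
The profile of $F$ will be read off from the minors of $\Theta$.

### B. Assigning a given profile

Let $\Phi$ be a profile with $K=K(\Phi)<\infty$. Put
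$$c_1=1,\qquad c_{k+1}=c_k/K_k,\qquad\gamma_k=c_1\cdots c_k,\qquad\psi_k=\gamma_k\phi_k,\qquad\psi_0=1.$$
Then $1/K\lesssim c_k\lesssim1$, and
$$\psi_{k-1}\psi_{k+1}\lesssim\psi_k^2\quad\text{on }\Omega. \tag{5}$$
The constant in (5) is 1, but only the stated form will be used. Assume for now that all roots of $\phi_1,\dots,\phi_{m-1}$ have positive radius. Label the roots of $\phi_k$ as $(\mu_a,r_a)$, $a\in I_k$, with disjoint index sets $I_1,\dots,I_{m-1}$.

*1) Choosing the nodes.* Let $\theta=1/(13n^2)$. We choose a node $\xi_a$ with $|\xi_a-\mu_a|\le r_a$ for each root. It must lie at distance at least $3\theta r_a$ from all other nodes and from all centers of $\phi_1,\dots,\phi_m$.

Treat the roots in order of increasing radius. If $\mu_a$ is real, take $\xi_a$ on the segment $\mu_a+[-r_a/2,r_a/2]$. If $\operatorname{Im}\mu_a>0$, take it on $\mu_a+ir_a/2+[-r_a/2,r_a/2]$, and give the conjugate root the node $\bar\xi_a$. There are at most $2n^2$ centers and earlier nodes. Each excludes a length of at most $6\theta r_a$, so a choice exists. Later nodes keep the required distance from $\xi_a$ because their radii are no smaller.

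Let $\Delta_a$ be the open disc of radius $\theta r_a$ about $\xi_a$. The closures of these discs are disjoint and lie in $\Omega$. On each closure, every factor of every $\phi_k$ varies by a factor of at most 2. Define the real polynomials
$$q_0=1,\qquad q_k=\gamma_k\prod_{a\in I_k}(z-\xi_a)\quad(1\le k<m),\qquad q_m=\gamma_mp .$$
We have $|q_k|\le\psi_k$ everywhere. Since $|z-\xi_a|+r_a\asymp|z-\mu_a|+r_a$,
$$|q_k|\asymp\psi_k\ \text{ outside }\bigcup_{a\in I_k}\Delta_a,\qquad
|q_k(z)|\asymp\frac{|z-\xi_a|}{r_a}\,\psi_k(z)\ \text{ on }\Delta_a,\ a\in I_k. \tag{6}$$
In particular $|q_k'(\xi_a)|\asymp\psi_k(\xi_a)/r_a$. By (5), the numbers
$$t_a=-\frac{q_{k-1}(\xi_a)\,q_{k+1}(\xi_a)}{r_a\,q_k'(\xi_a)^2},\quad a\in I_k,\qquad\text{satisfy}\qquad|t_a|\lesssim r_a. \tag{7}$$

*2) Adding one input at a time.* Let $x_0$ and $y_0$ be empty vectors. For $k=1,\dots,m-1$ and $a\in I_k$, define
$$v_a=\begin{bmatrix}-x_{k-1}(\xi_a)\\1\end{bmatrix},\quad u_a=\begin{bmatrix}-y_{k-1}(\xi_a)\\1\end{bmatrix},\quad
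x_k(z)=\sum_{a\in I_k}\frac{r_av_a}{z-\xi_a},\quad y_k(z)=\sum_{a\in I_k}\frac{t_au_a}{z-\xi_a}. \tag{8}$$
Starting from $D_1=q_1$, set
$$D_{k+1}=\begin{bmatrix}I&0\\y_k^\top&1\end{bmatrix}\begin{bmatrix}D_k&0\\0&q_{k+1}/q_k\end{bmatrix}\begin{bmatrix}I&x_k\\0&1\end{bmatrix}
=\begin{bmatrix}D_k&D_kx_k\\y_k^\top D_k&y_k^\top D_kx_k+q_{k+1}/q_k\end{bmatrix}. \tag{9}$$
Thus $\det D_k=q_k$. The feedback will be $F(D_m)$.

Zeros of leading minors, together with residues of the Gauss factors, are known coordinates in the theory of Yangians and monopoles [3]. Here the nodes and residues are chosen so that the Gauss factors stay bounded off the discs $\Delta_a$, uniformly in the poles.

### C. Theoretical support

**Theorem 1.** *Let $(A,B)$ be controllable, with $B$ of full column rank. There is a constant $C=C(A,B)$ such that the following hold for every self-conjugate $\mathfrak L$ in the closed unit disc. The inequalities are valid for all $z\in\Omega\setminus\mathfrak L$ and $1\le k\le m$.*

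1. *For every $F\in\mathcal F$ there is a profile with $K(\Phi)\le C$ and*
$$\frac1{C(1+\|F\|)^m}\,\frac{\phi_k(z)}{\phi_{k-1}(z)}\le s_k(z,F)\le C\,\frac{\phi_k(z)}{\phi_{k-1}(z)}.$$
2. *For every profile with $K=K(\Phi)<\infty$ there is $F\in\mathcal F$ with $\|F\|\le CK$ and*
$$\frac1{CK}\,\frac{\phi_k(z)}{\phi_{k-1}(z)}\le s_k(z,F)\le CK\,\frac{\phi_k(z)}{\phi_{k-1}(z)}.$$

*Proof of part 1.* Take $D_F=\Theta W$ from Subsection III-A and put $\pi_k=\|\wedge^k\Theta\|$. We show that Lemmas II.3 and II.4 apply to $\pi_k$ for $1\le k<m$.

First we check the symmetry. Since $D_F$ is real, $D_F=\tilde\Theta\tilde W$ with $\tilde\Theta(z)=\overline{\Theta(\bar z)}$ and $\tilde W(z)=\overline{W(\bar z)}$. The matrix $\tilde\Theta^{-1}\Theta=\tilde WW^{-1}$ and its inverse are analytic on $\Omega$ and unitary on $\partial\Omega$. Both are therefore contractions in $\Omega$, and so both are unitary there. Hence $\Theta(z)$ and $\Theta(\bar z)$ have the same singular values.

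Each $\wedge^k\Theta_i$ is an affine function of $b_i$. So the entries of $\prod_i(16-\bar\lambda_iz)\cdot\wedge^k\Theta(z)$ form a polynomial vector $g$ of degree at most $n$, with $\|g\|\asymp\pi_k$ on $\Omega$. The scalar factor is a real polynomial, so $\|g(\bar z)\|^2=\|g(z)\|^2$ on $\Omega$. This polynomial identity extends to $\mathbb C$. Lemma II.3 now gives $\pi_k\asymp\gamma\psi$ on $\Omega$, with $\psi$ self-conjugate of degree at most $n$. On the annulus $2\le|z|\le4$ we have $1\ge\pi_k\ge|\det\Theta|\gtrsim1$.

The controllability indices enter through the vector $h$ of $k\times k$ minors of the first $k$ columns of $D_F$. It is nonzero and has degree at most $d_k$. Also $h=(\wedge^k\Theta)w$, where $w$ is the corresponding column of $\wedge^kW$. Let $\eta=\|h(z_0)\|$ be the maximum of $\|h\|$ on $\partial\Omega$. Since $\|w\|=\|h\|$ on $\partial\Omega$, the maximum principle gives $\|w\|\le\eta$ in $\Omega$. The polynomial $f(z)=h(z_0)^*h(z)/\eta^2$ therefore satisfies
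$$\deg f\le d_k,\qquad\max_\Omega|f|=1,\qquad|f|\le\|h\|/\eta\le\pi_k .$$

By Lemma II.4, $\pi_k\asymp\phi_k$ on $\Omega$ for a blurred polynomial $\phi_k$ of the kind required in a profile. Also $\pi_0=1$ and $\pi_m\asymp|p|$. Thus $\sigma_k(\Theta)\asymp\phi_k/\phi_{k-1}$. The ordering $\sigma_{k+1}\le\sigma_k$ gives $K_k\lesssim1$, and (4) gives the stated inequalities.

*Proof of part 2.* We construct $D\in\mathcal D$ with
$$D_\infty=\operatorname{diag}(c_1,\dots,c_m),\qquad\det D=\gamma_mp,\qquad\|\wedge^kD\|\asymp\psi_k\ \text{ on }\Omega. \tag{10}$$
This suffices. Indeed, (10) gives $\|D\|\asymp\phi_1\lesssim1$, $\|D_\infty^{-1}\|\lesssim K$ and $\sigma_k(D)\asymp c_k\phi_k/\phi_{k-1}$, so Lemma II.1 applies. Suppose first that the radii are positive, and take $D=D_m$ from (9).

*Step 1: $D$ is a polynomial matrix.* Assume that $D_k$ is one, and let $\xi=\xi_a$ with $a\in I_k$. The vectors $v=\begin{bmatrix}-x_{k-1}\\1\end{bmatrix}$ and $u=\begin{bmatrix}-y_{k-1}\\1\end{bmatrix}$ are analytic near $\xi$, and $q_{k-1}(\xi)\ne0$. With $e_k$ the last unit vector, (9) gives
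$$D_kv=\frac{q_k}{q_{k-1}}\,e_k,\qquad u^\top D_k=\frac{q_k}{q_{k-1}}\,e_k^\top,\qquad u^\top D_kv=\frac{q_k}{q_{k-1}}.$$
Evaluate the first two identities at $\xi$ and differentiate the third:
$$D_k(\xi)v_a=0,\qquad u_a^\top D_k(\xi)=0,\qquad u_a^\top D_k'(\xi)v_a=\frac{q_k'(\xi)}{q_{k-1}(\xi)}.$$
Hence $D_kx_k$ and $y_k^\top D_k$ are regular at $\xi$. The function $y_k^\top D_kx_k$ has at most a simple pole there, with residue
$$r_at_a\,\frac{q_k'(\xi)}{q_{k-1}(\xi)}=-\frac{q_{k+1}(\xi)}{q_k'(\xi)}.$$
This cancels the residue of $q_{k+1}/q_k$. So $D_{k+1}$ is a polynomial matrix.

*Step 2: reality and degrees.* The construction commutes with conjugation, so $D$ is real. At infinity, $x_k$ and $y_k$ are $O(1/z)$, and $q_{k+1}/q_k\sim c_{k+1}z^{\nu_{k+1}}$. By induction, the $l$-th entry of $y_k^\top D_k$ has degree below $\nu_l$. The entries of $D_kx_k$ have degree below $\nu_k\le\nu_{k+1}$, and the corner entry of $D_{k+1}$ has leading term $c_{k+1}z^{\nu_{k+1}}$. Thus $D\in\mathcal D$, and the first two assertions in (10) hold.

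*Step 3: estimates outside the discs.* By (7), (8) and induction on $k$, we have $\|x_k\|,\|y_k\|\lesssim1$ outside $\bigcup_{a\in I_k}\Delta_a$. The induction works because this region contains the nodes indexed by $I_{k+1}$. On $\Omega'=\Omega\setminus\bigcup_a\Delta_a$, formula (9) therefore gives
$$D=U_1^\top\operatorname{diag}(q_1/q_0,\dots,q_m/q_{m-1})\,U_2,$$
where $U_1$ and $U_2$ are unit upper triangular and bounded. Their inverses are then bounded too. By (6), the diagonal entries have moduli $\asymp\psi_k/\psi_{k-1}$. By (5), these decrease with $k$ up to constants. Hence $\|\wedge^kD\|\asymp\psi_k$ on $\Omega'$.

*Step 4: estimates inside the discs.* The function $\psi_k$ is constant up to a bounded factor on $\overline{\Delta_a}$, and $\partial\Delta_a\subset\Omega'$. The maximum principle gives $\|\wedge^kD\|\lesssim\psi_k$ on $\Delta_a$.

If $a\notin I_k$, the lower bound follows from (6), because $q_k$ is a minor of $D$. Let $a\in I_k$. By Cramer's rule, the entries of $q_kx_k$ are, up to sign, $k\times k$ minors of the submatrix $[D_k,\ D_kx_k]$ of $D$. On $\Delta_a$ we have $x_k=r_av_a/(z-\xi_a)+O(1)$, with $\|v_a\|\ge1$. So, by (6),
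$$\|\wedge^kD\|\gtrsim|q_k|\,(1+\|x_k\|)\gtrsim\frac{r_a|q_k|}{|z-\xi_a|}\asymp\psi_k .$$
The bound extends to $z=\xi_a$ by continuity. This proves (10) for positive radii.

*Step 5: zero radii.* For $0<\eta<1$, replace each radius $r$ in $\phi_1,\dots,\phi_{m-1}$ by $\max\{r,\eta\}$, keeping $\phi_m$ and the numbers $c_k$. The new functions are $\asymp\phi_k(\,\cdot\,;\eta)$, and $\phi_m\le\phi_m(\,\cdot\,;\eta)$. By (3), inequality (5) holds uniformly in $\eta$. Steps 1–4 give matrices that satisfy (10) for the modified profiles, with uniform constants. They form a bounded set in the finite-dimensional space $\mathcal D$. Any limit point as $\eta\to0$ satisfies (10) for $\Phi$. ∎

Theorem 1 contains Rosenbrock's theorem. By the Smith form, $s_k(\cdot,F)$ vanishes at each pole to the same order as $\alpha_k$. Part 1 then shows that $\deg(\alpha_1\cdots\alpha_k)$ is the number of roots of $\phi_k$ with radius zero, which gives (1). The converse is part 2, applied to $|\alpha_1\cdots\alpha_k|$ padded to degree $d_k$ with factors $|z|+1$.

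**Theorem 2.** *Under the assumptions of Theorem 1, the following hold with constants depending only on $(A,B)$.*

1. *For every $F\in\mathcal F$ there is $F'\in\mathcal F$ with $\|F'\|\lesssim1$ and $\|R_{F'}(z)\|\lesssim\|R_F(z)\|$ for all $z\in\mathbb C\setminus\mathfrak L$.*
2. *For every weight $\omega:\Omega\setminus\mathfrak L\to[0,\infty)$,*
$$\inf_{F\in\mathcal F}\ \sup_z\ \omega(z)\|R_F(z)\|\ \asymp\ \inf_{\Phi:\,K(\Phi)<\infty}K(\Phi)\,\sup_z\ \omega(z)\frac{\phi_{m-1}(z)}{|p(z)|}. \tag{11}$$

*Proof.* For any $F\in\mathcal F$, part 1 of Theorem 1 gives a profile with $K(\Phi)\lesssim1$ and $\phi_{m-1}/|p|\lesssim\|R_F\|$ on $\Omega\setminus\mathfrak L$. For any profile with finite $K(\Phi)$, part 2 gives $F'\in\mathcal F$ with $\|F'\|\lesssim K(\Phi)$ and $\|R_{F'}\|\lesssim K(\Phi)\phi_{m-1}/|p|$ there. These two facts prove (11), and they prove the first assertion on $\Omega$.

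On $\partial\Omega$ the feedback $F'$ obtained from $F$ has $\|R_{F'}\|\lesssim1$. The maximum principle for $zR_{F'}(z)$ gives $\|R_{F'}(z)\|\lesssim1/|z|$ outside $\Omega$, whereas $\|R_F(z)\|\ge1/(|z|+1)$. ∎

A bound on $\|F'\|$ also bounds the departure from normality. So for a fixed plant, that measure can stay bounded while the sensitivity is of optimal order, however the poles cluster.

Indicator weights in (11) give reciprocals of robustness margins with respect to prescribed regions. The weight $\omega(z)=\operatorname{dist}(z,\mathfrak L)$ gives, within a factor $n$, the least condition number $\kappa(F)$ of an eigenvector matrix of $A_c$. To see this, note that both quantities are infinite if $A_c$ is defective. Otherwise $\omega\|R_F\|\le\kappa(F)$, and each spectral projector has norm at most $\sup\omega\|R_F\|$. Taking orthonormal bases of the eigenspaces then shows that $\kappa(F)\le n\sup\omega\|R_F\|$.

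### D. Algorithm

For a tolerance $0<\delta<1$, define
$$S_\delta(F)=\sup\{\|R_F(z)\|:\operatorname{dist}(z,\mathfrak L)\ge\delta\}.$$
Its reciprocal is the norm of the smallest complex perturbation of $A_c$ that produces an eigenvalue at distance at least $\delta$ from $\mathfrak L$. By the maximum principle, the supremum may be restricted to $\Omega$. If the poles are distinct and $\delta$ is at most half their least distance, Cauchy's formula for the spectral projectors gives $\delta S_\delta(F)\asymp\kappa(F)$.

Let $L=\lceil\log_2(1/\delta)\rceil$. For $t=0,\dots,L$, link two poles when their distance is at most $2^{1-t}$, and call the connected components the *clusters of level $t$*. Joining each cluster to the one containing it at the previous level gives a rooted tree, on which conjugation acts. For vertices $u$ and $v$, let $u\wedge v$ be the level of their last common ancestor.

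The unknowns of the integer program are nonnegative integers $N_k(u)$, $1\le k<m$, subject to
$$\sum_uN_k(u)=d_k,\qquad N_k(\bar u)=N_k(u).$$
Put $N_0=0$. Let $N_m(u)$ be the number of poles in $u$, with multiplicity, if $u$ has level $L$, and zero otherwise. Define $H_k(v)=\sum_uN_k(u)\,(u\wedge v)$ and
$$\tau=\min_N\Bigl\{\max_v\,(H_m-H_{m-1})(v)+\sum_{k=1}^{m-1}\max_v\,(2H_k-H_{k-1}-H_{k+1})(v)\Bigr\}. \tag{12}$$
This number depends only on the controllability indices and on the tree, with its pole counts and conjugation.

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$\inf_{F\in\mathcal F}S_\delta(F)\asymp2^\tau,$$
*with constants independent of $\mathfrak L$ and $\delta$. A minimizer of (12) can be computed from the tree in $(2nL)^{O(m)}$ operations. In exact arithmetic, Algorithm 1 returns $F\in\mathcal F$ with $S_\delta(F)\lesssim2^\tau$.*

*Proof.* For a cluster $v$ of level $t$, let $\mu_v$ be the mean of its poles and put $r_v=2^{-t}$. The diameter of $v$ is at most $2nr_v$. We first show that
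$$|\mu_u-\mu_v|+r_u+r_v\asymp2^{-(u\wedge v)}. \tag{13}$$
The upper bound follows from the diameter of the last common ancestor. The lower bound is clear if one vertex is an ancestor of the other. Otherwise the poles in $u$ are more than $2^{-(u\wedge v)}$ away from those in $v$, so $2^{-(u\wedge v)}\le|\mu_u-\mu_v|+2n(r_u+r_v)$.

Next we attach a vertex to each pair $(\mu,r)$ with $\mu\in\Omega$ and $0\le r\le1$. Put $e=r+\operatorname{dist}(\mu,\mathfrak L)$. Let $t$ be the largest level with $2^{-t}\ge e$, or $t=0$ if there is none. All poles nearest to $\mu$ lie in one cluster $u=u(\mu,r)$ of level $t$. This assignment commutes with conjugation, and
$$r_u\asymp e+\delta,\qquad|\mu-\mu_u|\lesssim r_u .$$
For every vertex $v$ we have $\operatorname{dist}(\mu,\mathfrak L)\le|\mu-\mu_v|+2nr_v$ and $\delta<2r_v$. Hence $|\mu-\mu_v|+r+r_v\gtrsim r_u$, and (13) yields
$$|\mu-\mu_v|+r+r_v\asymp2^{-(u(\mu,r)\wedge v)}. \tag{14}$$

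*Upper bound.* For a minimizer $N$, define a profile by
$$\phi_k(z)=\prod_u(|z-\mu_u|+r_u)^{N_k(u)},\qquad1\le k<m. \tag{15}$$
Let $z\in\Omega$ and $v=u(z,0)$. By (14), $\phi_k(z)\asymp2^{-H_k(v)}$ for $k<m$. Each pole is within $O(\delta)$ of the mean of its leaf, so also $\phi_m(z;\delta)\asymp2^{-H_m(v)}$. Moreover $|p(z)|\le\phi_m(z;\delta)$, and the two are comparable when $\operatorname{dist}(z,\mathfrak L)\ge\delta$. For such $z$ it follows that
$$K(\Phi)\,\frac{\phi_{m-1}(z)}{|p(z)|}\lesssim2^\tau.$$
The radii in (15) are positive, so the feedback in part 2 of Theorem 1 is the explicit one of Subsection III-B. It satisfies $S_\delta(F)\lesssim2^\tau$.

*Lower bound.* Given $F\in\mathcal F$, take the profile from part 1 of Theorem 1. Let $N_k(u)$ count the roots $(\mu,r)$ of $\phi_k$ with $u(\mu,r)=u$. This is feasible for (12), and for $k=m$ it agrees with the definition of $N_m$. By (14),
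$$\phi_k(\mu_v;r_v)\asymp2^{-H_k(v)}\qquad\text{for all }k\text{ and }v.$$
By (3), each maximum in the sum in (12) is then bounded above by a constant.

It remains to show that $2^{H_m(v)-H_{m-1}(v)}\lesssim S_\delta(F)$ for every $v$. Put $\rho=6n^2r_v$. If $\rho\le3$, apply Lemma II.2 at $\mu_v$, with total degree at most $n^2$. It gives $w\in\Omega$ with $\operatorname{dist}(w,\mathfrak L)\ge2r_v>\delta$ and $\phi_k(w)\asymp2^{-H_k(v)}$ for all $k$. Hence
$$S_\delta(F)\gtrsim\frac{\phi_{m-1}(w)}{|p(w)|}\asymp2^{H_m(v)-H_{m-1}(v)}.$$
If $\rho>3$, the level of $v$ is bounded in terms of $n$, and so is $H_m(v)$. The bound then follows from $S_\delta(F)\ge\|R_F(4)\|\ge1/5$.

*Complexity.* Let $\ell_k(v)$ be the sum of $N_k$ over the subtree rooted at $v$. Feasibility means that $\ell_k$ is a nonnegative, conjugation-invariant integer function, equals $d_k$ at the root, and is at least its sum over the children of each vertex. Also $H_k$ vanishes at the root, and $H_k(v)=H_k(\text{parent of }v)+\ell_k(v)$.

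Enumerate upper bounds in $\{0,\dots,2nL\}$ for the $m-1$ maxima in the sum in (12). For each choice, work upward from the leaves. For each vertex $v$ and each value of the state $(\ell_k(v),H_k(v))_{1\le k<m}$, record the least attainable maximum of $H_m-H_{m-1}$ on its subtree, subject to the chosen bounds. Combine the children one at a time, keeping track of how much of each $\ell_k(v)$ has been used. A conjugate pair of children of a self-conjugate vertex is treated as one child whose use counts twice.

There are at most $nL+1$ vertices and at most $((n+1)(nL+1))^{m-1}$ states at each. The total cost is $(2nL)^{O(m)}$. ∎

**Algorithm 1.** Pole assignment with sensitivity of optimal order.

*Input:* $A$, $B$, $\mathfrak L$ and $\delta$. *Output:* a feedback matrix $F$.

1. Compute the controllability indices and $M(z)$.
2. Build the cluster tree and solve (12).
3. Form the profile (15).
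4. Choose the nodes and compute $D_m$ by (7)–(9).
5. Solve $D_m=[G_x,\ G_u]M$ and return $F=-G_u^{-1}G_x$.

## IV. Examples

Both examples are analytic and have $m=2$. A profile is then a single blurred polynomial $\phi_1$ of degree $\nu_1$, with $K(\Phi)=\sup_\Omega|p|/\phi_1^2$.

**Example IV.1.** Let $\mathfrak L=\{0,\ \varepsilon_1,\ 1-\varepsilon_2,\ 1\}$ with $0<\varepsilon_1\le\varepsilon_2\le1/4$. We use (11) with $\omega=\operatorname{dist}(\cdot,\mathfrak L)$.

If the indices are $(2,2)$, the choice $\phi_1=(|z|+\varepsilon_1)(|z-1|+\varepsilon_2)$ gives $\inf_F\kappa(F)\asymp1$.

If they are $(1,3)$, then $\phi_1$ has a single root, so $\phi_1(0)+\phi_1(1)\ge1$. Letting $z$ tend to $0$ and to $1$ shows that $\kappa(F)\gtrsim1/\varepsilon_2$ for every $F\in\mathcal F$. The choice $\phi_1=|z|+\varepsilon_1$ attains this order. Thus two distant pairs of simple poles compete for one root, and only one pair can remain well conditioned as both gaps shrink.

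**Example IV.2.** Let $n=9$ and let the indices be $(4,5)$, which is the generic case. Take
$$p(z)=z^6(z-\varepsilon)^2(z+\varepsilon),\qquad\delta=\varepsilon^2,\qquad\varepsilon\to0 .$$
On the circle $|z|=\varepsilon^2$ we have $|p|\asymp\varepsilon^{15}$. The profile of any $F\in\mathcal F$ has $\phi_1\gtrsim|p|^{1/2}$, so $S_\delta(F)\gtrsim\varepsilon^{-15/2}$.

Now take $\phi_1=|z|^3(|z|+\varepsilon^{3/2})$. On $\Omega$ we have $(|z|+\varepsilon)^3\le16(|z|+\varepsilon^{3/2})^2$, so $K(\Phi)\le16$. At distance at least $\delta$ from the poles, $\phi_1/|p|$ is $\lesssim\varepsilon^{-15/2}$ for $|z|\le\varepsilon/2$ and $\lesssim\varepsilon^{-7}$ elsewhere. Hence
$$\inf_{F\in\mathcal F}S_\delta(F)\asymp\varepsilon^{-15/2}.$$
One feedback of this order is $F(D)$ with
$$D(z)=z^3\begin{bmatrix}z&\varepsilon^{3/2}\\-\varepsilon^{3/2}&z^2-\varepsilon z-\varepsilon^2\end{bmatrix}.$$
It leaves the double pole $\varepsilon$ defective. It also couples the inputs at the scale $\varepsilon^{3/2}$, which is neither a distance between poles nor the tolerance.

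Compare this with giving priority to geometric multiplicities, as proposed in [5]. By (1) with $\alpha_1=z^3(z-\varepsilon)$, both repeated poles can have geometric multiplicity 2. Any such design makes the pole $\varepsilon$ semisimple, so $\|R_F(z)\|=O(1/|z-\varepsilon|)$ near it. Part 1 of Theorem 1 then forces $\phi_1(\varepsilon)=0$. Thus $\phi_1\ge|z-\varepsilon|\,|q|$ for a monic cubic $q$, and $|q|\ge\varepsilon^6$ somewhere on $|z|=\varepsilon^2$. Consequently
$$S_\delta(F)\gtrsim\varepsilon^{-8}.$$
Every feedback that maximizes the geometric multiplicities therefore loses a factor of order at least $\varepsilon^{-1/2}$, whatever its gain.

The same loss occurs if the poles are divided between the two Brunovsky chains, that is, if $D=\operatorname{diag}(p_1,p_2)$ with monic $p_1,p_2$ of degrees 4 and 5. By Lemma II.1, $\|R_F\|\asymp1/\min\{|p_1|,|p_2|\}$ on $\Omega\setminus\mathfrak L$. On $|z|=\varepsilon^2$ the two moduli are comparable to integer powers of $\varepsilon$ whose exponents add up to 15. One of these exponents is at least 8.

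## V. Conclusion

For a fixed controllable plant and poles in a fixed disc, Rosenbrock's degree inequalities govern the pseudospectra of the closed loop once polynomials are replaced by blurred polynomials. The description is uniform over simple, close and repeated poles. It shows that bounded gain suffices for sensitivity of optimal order, and it reduces the computation of that order to an integer program on the cluster tree.

The results determine orders of magnitude under complex unstructured perturbations. They do not give exact optima, and the constants have not been optimized. The behavior of Algorithm 1 in floating-point arithmetic has not been analysed.
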